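\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\pr}{\mathbb P}
\newcommand{\qr}{\mathbb Q}
\newcommand{\ex}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\mc}{\mathcal}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{De-Anonymizing a Small Community Through a Large Anonymous One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edges between two communities help to de-anonymize one of them once the other has been identified. In this paper it is shown that identifying the other is unnecessary. In a correlated stochastic block model with a minority of $m$ users and a majority of $n$ users, every member of the minority can be identified while almost all of the majority provably remains anonymous. One quantity governs both communities: $\Gamma=\ex\min(L,n)$, where $L$ is the likelihood ratio of a majority user's edges to the minority. The minority is recovered exactly if $\Gamma\ge Cm\log m$, at every edge density. When $n$ is polynomial in $m$ and the edges inside the communities are too weak to be used, no positive fraction of the minority is recoverable if $\Gamma=o(m)$, and none of the majority if $\Gamma=o(n)$. Explicit sharp thresholds follow for dense and sparse graphs.
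\end{abstract}

\section{Introduction}\label{intro}

Many networks consist of a small, well-connected group and a much larger population attached to it, such as public figures and their followers, or films and their viewers. When such a network is released without names, an attacker can try to restore them by aligning it with a correlated public network~\cite{ns08,ns09}. The two groups need not be equally at risk, and the small one may be the attacker's only target.

The standard model for this attack is due to Pedarsani and Grossglauser~\cite{pg}, in which both networks are edge samples of one random graph. Onaran, Garg and Erkip~\cite{oge} introduced communities with known labels. They derived the maximum a posteriori (MAP) matching and gave sufficient conditions for identifying all users in two communities of arbitrary sizes. Their condition for each community includes its edges to the other, weighted by the ratio of the sizes, and they remarked that these edges appear to help the attacker.

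Much sharper results are now available. For Erd\H{o}s-R\'enyi graphs, the threshold for exact recovery is known~\cite{ck,wxy}, and partial recovery is largely understood~\cite{wxy,dd,du}. For block models, exact recovery has been studied with communities of equal size~\cite{cskm,rs21}. Vassaux~\cite{vassaux} bounds the recoverable set in sparse inhomogeneous graphs, but only up to a vanishing fraction of all users, so a small community is invisible to those bounds. The $k$-core estimator of R\'acz and Sridhar~\cite{rs23} can reach a small community in a sparse graph, but it uses an edge only if it identifies both endpoints.

These results leave the remark of~\cite{oge} with an unanswered question. Do inter-community edges help when the users at their other end \emph{cannot} be identified? If they do, at what point is the small community lost? We answer both questions.

Let the minority have $m$ users and the majority $n$. Let $L$ be the likelihood ratio of one majority user's edges to the minority under the true matching, and put $\Gamma=\ex\min(L,n)$. Our contributions are as follows. First, we give an attack that never matches a majority user, and prove that it identifies the whole minority when $\Gamma\ge Cm\log m$. This holds for all sizes and densities. Second, we prove that for $\Gamma=o(m)$ no attack identifies a positive fraction of the minority, under conditions that keep the edges inside the communities from being useful. Third, we show that the majority stays anonymous as long as $\Gamma=o(n)$. Thus a network has three phases, and in the middle one only the minority is exposed.

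The factor $\log m$ between our bounds disappears on the usual scales. In dense graphs we obtain the exact constant in the threshold. For example, take $m=\sqrt n$ and edge probability $1/2$ inside the minority and across. The minority then falls at a squared sampling probability about five times smaller than is needed either to match it from its own edges or to match the majority. In sparse bipartite graphs the gap to the majority's threshold is a power of $n$. To our knowledge this threshold has not been identified before.

We note that if the minority's identities were given, matching the majority would be database alignment~\cite{cmk}. Testing one candidate for these identities against independence is the broken sample problem~\cite{bh,eh,jwx}. In those problems the coordinates of the two databases are already aligned, whereas here the alignment is the unknown. We borrow the spectral second moment calculation from that literature, and the treatment of edge orbits from Wu, Xu and Yu~\cite{wxy,wxytest}. The main new step is an exponential bound for distinguishing two broken samples, strong enough for a union bound over all $m!$ alignments.

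\section{System Model}

The users form a minority $C_1$ of size $m$ and a majority $C_2$ of size $n\ge m$. In the underlying graph $g$, pairs are joined independently, with probability $p_1$ inside $C_1$, $p_2$ inside $C_2$, and $q$ across. We assume $p_1,p_2\in[0,1/2]$ and $q\in(0,1/2]$. The graphs $g_1$ and $g_2$ each keep every edge of $g$ independently with probability $s\in(0,1)$. An edge kept in both is \emph{common}.

The names in $g_2$ are scrambled by independent uniform permutations $\sigma$ of $C_1$ and $\pi$ of $C_2$. As in~\cite{oge}, the attacker knows the parameters and the community labels in both graphs. An estimator is any rule, possibly randomized, that outputs one guess for each user. We write $\pr$ for the law of the model, and $\qr$ for the law under which $\sigma,\pi,g_1,g_2$ are independent with the same marginals. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between lines.

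For a pair of users with edge probability $p$, the joint law of its two edge indicators has the following density with respect to the product of its marginals:
\begin{equation}\label{ell}
\begin{gathered}
\ell_p(1,1)=\frac1p,\qquad \ell_p(1,0)=\ell_p(0,1)=\frac{1-s}{1-ps},\\
\ell_p(0,0)=1+\frac{p(1-p)s^2}{(1-ps)^2}\le 1+2ps^2 .
\end{gathered}
\end{equation}
In particular $\ell_p\le 1/p$. Let $I(p)$ be the mutual information of the two indicators, with $\ell_0=1$ and $I(0)=0$.

For $u\in C_2$, let $X_u,Y_u\in\{0,1\}^m$ record the edges to $C_1$ of the node named $u$ in $g_1$ and in $g_2$. For a permutation $\tau$ of $C_1$, write $y^\tau(j)=y(\tau(j))$. Given $(\sigma,\pi)$, the pairs $(X_u,Y_{\pi(u)}^\sigma)$ are i.i.d. Their law $P$ has both marginals equal to $\mu=\mathrm{Bern}(qs)^{\otimes m}$, and its density with respect to $\mu\otimes\mu$ is
\[
L(x,y)=\prod_{j\in C_1}\ell_q(x(j),y(j)).
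\]
With either argument fixed, $L$ has mean $1$ under $\mu$. We put $L_u=L(X_u,Y^\sigma_{\pi(u)})$.

\begin{defn}
The \emph{leakage} of the majority is
\[
\Gamma=\ex_P\min(L,n)=\ex_{\mu\otimes\mu}\big[L\min(L,n)\big].
\]
\end{defn}

To interpret $\Gamma$, note that the true partner of $u$ competes with $n-1$ false ones whose likelihood ratios have mean $1$. It therefore receives a share of roughly $\min(L_u/n,1)$ of the total. The leakage is the expected sum of these shares, and it can be large even when every share is small.

\section{Mixture-Likelihood De-Anonymization}

The MAP cost of~\cite{oge} scores a single matching of all users. Our cost leaves the majority unmatched and sums over all possible partners of each of its users.

\begin{defn}
For a permutation $\tau$ of $C_1$, let
\[
\Delta_\tau=-\sum_{u\in C_2}\log\sum_{v\in C_2}L(X_u,Y_v^\tau),
\]
and let $\hat\sigma\in\argmin_\tau\Delta_\tau$.
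\end{defn}

\begin{theorem}\label{ach}
There is an absolute constant $C$ such that, for all $m\ge5$ and all $n,p_1,p_2,q,s$,
\[
\Gamma\ge Cm\log m\quad\Longrightarrow\quad \pr\{\hat\sigma\ne\sigma\}\le 1/m .
\]
\end{theorem}

\begin{proof}
By relabeling, we may take $\sigma$ and $\pi$ to be identities. Fix a permutation $\tau$ that moves $d\ge2$ users. Write $L'(x,y)=L(x,y^\tau)$ and
\[
\nu(x)=\sum_vL(x,Y_v),\qquad \nu'(x)=\sum_vL'(x,Y_v).
\]
Both functions have mean $n$ under $\mu$. Given $Y=(Y_v)$, the rows $X_u$ are independent with densities $L(\cdot,Y_u)$. We apply Markov's inequality and then the inequality of arithmetic and geometric means, as is done for mixture likelihoods in compound decision problems~\cite{zhang}:
\begin{align*}
\pr\{\Delta_\tau\le\Delta_{\sigma}\mid Y\}
&\le\prod_u\ex_\mu\Big[L(\cdot,Y_u)\sqrt{\nu'/\nu}\Big]\\
&\le\Big(\tfrac1n\ex_\mu\sqrt{\nu\nu'}\Big)^n\\
&\le\exp\Big(-\tfrac12\ex_\mu(\sqrt\nu-\sqrt{\nu'})^2\Big).
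\end{align*}
Since $(\sqrt\nu+\sqrt{\nu'})^2\le2(\nu+\nu')$, it follows that
\begin{equation}\label{hell}
\pr\{\Delta_\tau\le\Delta_\sigma\}\le\ex e^{-W/4},\quad
W=\ex_\mu\frac{(\nu-\nu')^2}{n+\nu+\nu'} .
\end{equation}
The variable $W$ depends only on the i.i.d.\ rows $Y_v$. The next proposition reduces its Laplace transform to a quantity involving one pair of rows.

\begin{prop}\label{laplace}
We have
\[
\ex e^{-W/4}\le\exp\Big(-cn\,\ex_{\mu\otimes\mu}\frac{(L-L')^2}{n+L+L'}\Big).
\]
\end{prop}

\begin{proof}
We first show that $\ex e^{-W/4}\le e^{-c\ex W}$, using the entropy method~\cite{blm}. For $h:\{0,1\}^m\to[-1,1]$, define
\begin{align*}
e_h(y)&=\ex_{x\sim\mu}\big[h(x)^2\,(1+L+L')(x,y)\big],\\
f_h(y)&=2\ex_{x\sim\mu}\big[h(x)\,(L-L')(x,y)\big]-e_h(y).
\end{align*}
Then $e_h\le3$ and $|f_h|\le7$. By Cauchy--Schwarz, $|f_h|\le2\sqrt{2e_h}+e_h\le5\sqrt{e_h}$. Maximizing a quadratic at each $x$ gives
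\[
W=\max_h\sum_vf_h(Y_v),
\]
attained at $h=(\nu-\nu')/(n+\nu+\nu')$. For this $h$ we have $\sum_ve_h(Y_v)=W$ and $n\ex_\mu h^2\le W$.

Let $W_v$ be the value of $W$ when $Y_v$ is replaced by an independent copy $Y_v'$, and let $\ex'$ average over these copies. Then $|W-W_v|\le14$. With the maximizing $h$, we also have $W-W_v\le f_h(Y_v)-f_h(Y'_v)$. Since $\ex'e_h(Y'_v)=3\ex_\mu h^2$,
\begin{equation}\label{selfb}
\sum_v\ex'(W-W_v)_+^2\le50\,(W+3W)=200\,W .
\end{equation}

Let $Z=e^{-\lambda W}$ with $0<\lambda\le1$, and put $\Ent Z=\ex Z\log Z-\ex Z\log\ex Z$. Entropy is subadditive over independent coordinates. By Jensen's inequality, each conditional entropy is at most the conditional covariance of $Z$ and $\log Z$. Hence
\begin{align*}
\Ent Z&\le\sum_v\ex\big[\lambda(W-W_v)_+\,(e^{-\lambda W_v}-e^{-\lambda W})\big]\\
&\le e^{14}\lambda^2\,\ex\Big[Z\sum_v(W-W_v)_+^2\Big]\le a\lambda^2\,\ex[WZ],
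\end{align*}
where $a=200e^{14}$ by \eqref{selfb}. For $\chi(\lambda)=-\log\ex e^{-\lambda W}$, this reads $\chi\le\lambda(1+a\lambda)\chi'$. So $\chi(\lambda)(1+a\lambda)/\lambda$ is nondecreasing, and its limit at $0$ is $\ex W$. Taking $\lambda=1/4$ proves the first claim.

It remains to bound $\ex W$ from below. Fix $x$, and let $\xi_v=(L-L')(x,Y_v)$ and $\zeta_v=(L+L')(x,Y_v)$. These have means $0$ and $2$. Put
\begin{gather*}
\kappa=\ex\frac{\xi_1^2}{n+\zeta_1},\qquad
\eta_v=\frac{\xi_v}{n+\zeta_v}-\ex\frac{\xi_v}{n+\zeta_v},
\end{gather*}
and $U=\sum_v\eta_v$. Then $\ex[U\sum_v\xi_v]=n\kappa$ and $\ex\eta_1^2\le\kappa/n$. Also $\ex[\zeta_1\eta_1^2]\le2\kappa+4\kappa/n\le6\kappa$. By independence,
\begin{align*}
&\ex\Big[U^2\Big(n+\sum_v\zeta_v\Big)\Big]\\
&\quad=n^2\ex\eta_1^2+n\ex[\zeta_1\eta_1^2]+2n(n-1)\ex\eta_1^2\le9n\kappa .
\end{align*}
Cauchy--Schwarz now gives
\[
\ex\frac{(\sum_v\xi_v)^2}{n+\sum_v\zeta_v}\ge\frac{n\kappa}9 .
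\]
Averaging over $x\sim\mu$ completes the proof.
\end{proof}

Let $F=\sqrt{n+L}$ and $F_\tau(x,y)=F(x,y^\tau)$. Define
\[
|\tau|=\|F-F_\tau\|,
\]
where $\|\cdot\|$ is the norm of $L^2(\mu\otimes\mu)$. We have $(F-F_\tau)^2\le(L-L')^2/(n+L+L')$, so \eqref{hell} and Proposition~\ref{laplace} give
\begin{equation}\label{pair}
\pr\{\Delta_\tau\le\Delta_\sigma\}\le e^{-cn|\tau|^2}.
\end{equation}
To rule out even a single transposition, we need a lower bound on $|\tau|^2$ that is linear in $d$.

\begin{prop}\label{group}
If $\tau$ moves $d$ users, then
\[
n|\tau|^2\ge c\,d\,(\Gamma/m-3).
\]
\end{prop}

\begin{proof}
Let $\bar F$ and $\bar L$ be the averages of $F(x,y^\omega)$ and $L(x,y^\omega)$ over all permutations $\omega$. We first bound $\|F-\bar F\|$.

The function $\bar L$ is the likelihood ratio of the two degrees $D=\sum_jx(j)$ and $D'=\sum_jy(j)$. Each takes $m+1$ values, so
\begin{align*}
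\ex_{\mu\otimes\mu}[L\bar L]
&=\sum_{i,j}P(D=i\mid D'=j)\,P(D'=j\mid D=i)\\
&\le m+1 .
\end{align*}
By Jensen's inequality, $\bar F\le\sqrt{n+\bar L}$. On $\{L\ge2\bar L\}$ we thus have $F-\bar F\ge L/(4F)$, and hence $(F-\bar F)^2\ge L\min(L,n)/(32n)$. On the complement, $L\min(L,n)\le2L\bar L$. Therefore
\begin{equation}\label{var}
32n\|F-\bar F\|^2\ge\Gamma-2(m+1)\ge\Gamma-3m .
\end{equation}

Next we compare $|\tau|$ with $\|F-\bar F\|$. The function $|\cdot|$ is subadditive and unchanged by inversion. It is also invariant under conjugation, because $F(x^\omega,y^\omega)=F(x,y)$. In particular, every commutator with $\tau$ has size at most $2|\tau|$. We use this through the displacement argument familiar for conjugation-invariant norms~\cite{bip}.

Taking alternate elements of each cycle, choose a set $A$ of size $r\ge d/3$ with $\tau(A)\cap A=\emptyset$. If $\iota$ is a product of $j$ disjoint transpositions inside $A$, then the commutator $\iota\tau\iota\tau^{-1}$ is a product of $2j$ disjoint transpositions. So every product of an even number, at most $r$, of disjoint transpositions has size at most $2|\tau|$.

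For a single transposition, pick $i$ with $\tau(i)\ne i$, and pick $j\notin\{i,\tau(i)\}$. The commutator $(i\,j)(\tau(i)\,\tau(j))$ is a $3$-cycle or a double transposition. As $m\ge5$, a $3$-cycle is a product of two double transpositions. In either case, $3$-cycles have size at most $4|\tau|$. Since $y$ is binary, $y^{(12)}$ always equals one of $y$, $y^{(123)}$, $y^{(132)}$. Thus $|(12)|^2\le32|\tau|^2$.

It follows that every involution with at most $r$ transpositions has size at most $8|\tau|$. Any permutation is a product of two involutions supported in its own support. Hence
\begin{equation}\label{displ}
|\omega|\le16|\tau|\quad\text{if $\omega$ moves at most $2r$ users.}
\end{equation}

Now let $\omega$ be a product of $r$ independent permutations $(i\,j)$, where $i,j$ are independent and uniform, and $(i\,i)$ is the identity. Diaconis and Shahshahani~\cite{ds} showed that, in every nontrivial irreducible representation of $S_m$, the mean of one such factor is a scalar of modulus at most $1-2/m$. As $r\le m/2$,
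\[
\ex|\omega|^2\ge2\big(1-(1-\tfrac2m)^r\big)\|F-\bar F\|^2\ge\frac{2r}m\|F-\bar F\|^2 .
\]
Together with \eqref{displ}, this gives $|\tau|^2\ge d\|F-\bar F\|^2/(384m)$. The proposition follows from \eqref{var}.
\end{proof}

At most $m^d$ permutations move exactly $d$ users. By \eqref{pair} and Proposition~\ref{group},
\[
\pr\{\hat\sigma\ne\sigma\}\le\sum_{d\ge2}m^de^{-cd(\Gamma/m-3)} .
\]
This is at most $1/m$ when $\Gamma\ge Cm\log m$ and $C$ is large enough.
\end{proof}

\begin{remark}
The attack reads only the edges between $C_1$ and $C_2$. Theorem~\ref{ach} therefore applies to any two communities of a block model with any number of communities, whatever the remaining edge probabilities are.
\end{remark}

\section{Probability of Error}

We now show that Theorem~\ref{ach} is tight up to the factor $\log m$. We then treat the majority, and finally evaluate $\Gamma$ to obtain explicit thresholds. All limits are taken as $m\to\infty$.

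\begin{theorem}\label{conv}
Suppose that $\Gamma=o(m)$ and $\log(n/q)=O(\log m)$. Suppose also that:
\begin{enumerate}[(i)]
\item either $p_2=0$, or $np_2s^2\to0$ and $s^2\Gamma\le1/8$;
\item either $mI(p_1)=o(\log m)$, or $s^2=O(\frac{\log m}m)$ and $mI(p_1)\le(2-\epsilon)\log m$ for a fixed $\epsilon>0$.
\end{enumerate}
Then, for every fixed $\delta>0$ and every estimator, the probability of identifying at least $\delta m$ minority users tends to $0$.
\end{theorem}

\begin{proof}
Let $\mc S$ be the event that the estimator identifies at least $\delta m$ minority users. We will compare the model with one in which only the edges inside $C_1$ are correlated, at a cost of $e^{o(m\log m)}$. We begin with the cost of truncating $L$ at $n$.

\begin{prop}\label{trunc}
If $\Gamma\le n/4$, then
\[
n\,\ex_P\log^+(L/n)\le5\Gamma\log(en/q).
\]
\end{prop}

\begin{proof}
Under $P$, $\log L$ is the endpoint of an $m$-step random walk whose steps are at most $\log(1/q)$. Let $\theta$ be the probability that the walk ever exceeds $1+\log n$. Any sum $R$ of its steps satisfies $\ex e^{-R}=1$, so $R\ge-1$ with probability at least $1/2$. By the strong Markov property,
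\[
\theta\le2P\{L>n\}\le2\Gamma/n\le1/2 .
\]
Let $B=\log(en/q)$. To exceed $iB$, the walk must climb by more than $1+\log n$ at least $i$ times in succession. Thus $P\{\log L>iB\}\le\theta^i$, and
\[
\ex_P\log^+(L/n)\le B\Big(P\{L>n\}+\sum_{i\ge1}\theta^i\Big)\le\frac{5B\Gamma}n .\qedhere
\]
\end{proof}

We will use the following orbit calculation twice; see~\cite{wxytest}. Take two matchings of a community with internal edge probability $p>0$. Their relative permutation splits the pairs of users into orbits, and under $\qr$ the product of the two likelihood ratios factors independently over these orbits. The kernel $\ell_p$ has eigenvalues $1$ and $\rho=s(1-p)/(1-ps)\le s$. So the factor of an orbit of length $l$ has mean
\begin{equation}\label{orbit}
1+\rho^{2l}.
\end{equation}

For a matching $\pi'$ of $C_2$, let $M(\pi')$ be the product of the factors $\ell_{p_2}$ over pairs in $C_2$. Let $H_{\pi'}$ be the graph of pairs in $C_2$ that are edges of both graphs under $\pi'$. With $\tilde L=\min(L,n)$, define
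\[
\Lambda=\frac1{n!}\sum_{\pi'}\ind\{H_{\pi'}\text{ is a forest}\}\,M(\pi')\prod_u\tilde L(X_u,Y^\sigma_{\pi'(u)}).
\]

\begin{prop}\label{second}
Under (i), $\ex_\qr\Lambda^2\le(n+1)^{4\Gamma}$.
\end{prop}

\begin{proof}
Let $z_1,z_2,\dots$ be the squared singular values of the kernel $\tilde L$ on $L^2(\mu)$. Since $0\le\tilde L\le L$ and $L$ is doubly stochastic, $z_i\le1$. Moreover, $\sum_iz_i=\ex_{\mu\otimes\mu}\tilde L^2\le\Gamma$.

Expand $\Lambda^2$, and consider two matchings with relative permutation $\omega$. A cycle of $\omega$ of length $l$ contributes $\sum_iz_i^l$ to the mean of the $\tilde L$ factors. These factors therefore have mean $\sum_\phi\prod_uz_{\phi(u)}$, where $\phi$ ranges over the $\omega$-invariant colorings of $C_2$ by the indices $i$.

The edges inside $C_2$ are independent of those factors. Call an orbit of pairs \emph{full} if all $2l$ of its edge indicators equal $1$. This event contributes $(p_2s)^{2l}p_2^{-2l}=s^{2l}$ to \eqref{orbit}, so its complement contributes at most $1$. The union of the full orbits is $\omega$-invariant and is contained in both intersection graphs. The internal factors, with their indicators, thus have mean at most $\sum_Js^{2|J|}$. Here $J$ ranges over the $\omega$-invariant forests on $C_2$, and $|J|$ counts edges.

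Give the colored forest $(J,\phi)$ the weight $s^{2|J|}\prod_uz_{\phi(u)}$. We have bounded $\ex_\qr\Lambda^2$ by the average over $\omega$ of the total weight of the colored forests that $\omega$ fixes. By Burnside's lemma, this is the total weight of the isomorphism classes of colored forests on $n$ vertices.

Such a class is a multiset of colored trees $T$, each of weight $z_T\le1$ and multiplicity at most $n$. For $0\le z\le1$ we have $\sum_{j=0}^nz^j\le(n+1)^{2z}$, as one checks separately for $z\le1/2$ and $z>1/2$. Hence
\[
\ex_\qr\Lambda^2\le(n+1)^{2\sum_Tz_T}.
\]
There are at most $4^{r-1}$ unlabeled trees on $r$ vertices. If $s^2\Gamma\le1/8$, this gives
\[
\sum_Tz_T\le\sum_{r\ge1}(4s^2)^{r-1}\Gamma^r\le2\Gamma .
\]
If $p_2=0$, only the term $r=1$ occurs.
\end{proof}

The last ingredient is an exponentially strong form of the single-community converse of~\cite{wxy}.

\begin{prop}\label{internal}
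Under (ii), there are a constant $\kappa>0$ and an event $\mc F$, determined by $\sigma$ and the edges inside $C_1$, such that $\pr(\mc F)\to1$ and the following holds for large $m$. Every randomized estimator that uses only the edges inside $C_1$ satisfies $\pr(\mc S\cap\mc F)\le m^{-\kappa m}$.
\end{prop}

\begin{proof}
Write $I=I(p_1)$ and $b=\lceil\delta m\rceil$. Let $K_A(\tau)$ be the product of the factors $\ell_{p_1}$ over pairs in $A\subseteq C_1$ under the matching $\tau$, and let $K=K_{C_1}$.

Suppose first that $mI=o(\log m)$. Then $\ex\log^+K(\sigma)\le\binom m2I+1=o(m\log m)$, so $\mc F=\{K(\sigma)\le m^{\delta m/2}\}$ has probability tending to $1$. Since $\qr(\mc S)\le1/b!$, we get $\pr(\mc S\cap\mc F)\le m^{\delta m/2}/b!$, which suffices.

In the other case, put $\eta=\epsilon\delta/4$. Let $\mc F_\tau$ be the event that
\[
\log K_A(\tau)\le\tfrac12|A|^2I+\eta m\log m\quad\text{for all }A\subseteq C_1,
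\]
and let $\mc F=\mc F_\sigma$. By \eqref{ell}, the log-likelihood ratio $w$ of a correctly matched pair satisfies $\ex[w^2\max(1,e^{w/2})]=O(s^2)$, uniformly in $p_1$. Hence $\log\ex e^{\lambda w}\le\lambda I+O(\lambda^2s^2)$ for $0\le\lambda\le1/2$. As $m^2s^2=O(m\log m)$, Chernoff's bound with a small fixed $\lambda$ and a union bound over $A$ give $\pr(\mc F)\to1$.

Now sum over the at most $2^m$ sets of $b$ users on which the estimator might be right. Any two permutations that agree with the estimator on such a set agree with each other there. So Jensen's inequality gives
\[
\pr(\mc S\cap\mc F)^2\le\frac{4^m}{m!^2}\sum_{\tau,\tau'}\ex_\qr\big[K(\tau)K(\tau')\ind_{\mc F_\tau}\big],
\]
where the sum is over pairs that agree in at least $b$ places.

Let $A$ be the agreement set and $f=|A|$. On $\mc F_\tau$, the pairs inside $A$ contribute at most $\exp(f^2I/2+\eta m\log m)$. Among the other orbits, at most $m/2$ have length $1$. By \eqref{orbit}, the other orbits thus contribute at most $2^{m/2}e^{m^2s^4}=e^{O(m)}$. The fraction of pairs $(\tau,\tau')$ that agree in exactly $f$ places is at most $1/f!=m^{-f}e^{O(m)}$. Finally, $f^2I/2\le(1-\epsilon/2)f\log m$. Altogether,
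\[
\pr(\mc S\cap\mc F)^2\le\exp\big(-\tfrac14\epsilon\delta\,m\log m+O(m)\big).\qedhere
\]
\end{proof}

To finish, take $\kappa$ and $\mc F$ from Proposition~\ref{internal}. Let $\mc E$ be the event that $H_\pi$ is a forest and
\[
\sum_u\log^+(L_u/n)\le\tfrac14\kappa m\log m .
\]
The expected number of cycles in $H_\pi$ is at most $\sum_{j\ge3}(np_2s^2)^j=o(1)$. With Proposition~\ref{trunc} and Markov's inequality, this gives $\pr(\mc E)\to1$.

Let $\qr'$ be the law under which the edges inside $C_1$ are correlated as under $\pr$, and all other edges are independent as under $\qr$. Then $d\pr/d\qr'=M(\pi)\prod_uL_u$. On $\mc E$ we may replace each $L_u$ by $\min(L_u,n)$ at a total cost of $m^{\kappa m/4}$. Under $\qr'$, the permutation $\pi$ is independent of everything else, and averaging over it produces $\Lambda$. Hence
\begin{align*}
\pr(\mc S\cap\mc F\cap\mc E)&\le m^{\kappa m/4}\,\ex_{\qr'}[\Lambda\ind_{\mc S\cap\mc F}]\\
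&\le m^{\kappa m/4}(n+1)^{2\Gamma}\,\qr'(\mc S\cap\mc F)^{1/2},
\end{align*}
by Cauchy--Schwarz and Proposition~\ref{second}. Under $\qr'$, the edges not inside $C_1$ are only external randomness for the estimator, so $\qr'(\mc S\cap\mc F)\le m^{-\kappa m}$. Since $\Gamma\log(n+1)=o(m\log m)$, the bound tends to $0$.
\end{proof}

The same quantity $\Gamma$ determines when the majority is exposed.

\begin{theorem}\label{major}
Suppose that the attacker is told $\sigma$.
\begin{enumerate}[(a)]
\item If $\Gamma=o(n)$ and $np_2s^2\to0$, then every estimator identifies $o(n)$ majority users, in probability.
\item Some estimator identifies each majority user with probability at least $\ex_P[L/(L+n)]\ge\Gamma/(2n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $\delta\in(0,1)$, and put $b=\lceil\delta n\rceil$ and $k=e^4/\delta^2$. Call $u\in C_2$ \emph{ordinary} if $L_u\le n/k$ and $u$ is isolated in $H_\pi$. The expected number of other majority users is at most $k\Gamma+n^2p_2s^2=o(n)$. It therefore suffices to show that the estimator is unlikely to identify $b$ ordinary users.

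Fix $B\subseteq C_2$ of size $b$. Let $\pr^B$ be the law under which pairs that meet $B$ are sampled independently in the two graphs, and all other pairs are as before. If every user of $B$ is ordinary, then \eqref{ell} gives
\[
d\pr/d\pr^B\le(n/k)^be^{2bnp_2s^2}\le(en/k)^b
\]
for large $n$. Under $\pr^B$, given the graphs, $\sigma$, and $\pi$ outside $B$, all $b!$ completions of $\pi$ are equally likely. The probability of identifying $b$ ordinary users is thus at most
\[
\binom nb\frac{(en/k)^b}{b!}\le\Big(\frac{e^3n^2}{kb^2}\Big)^b\le e^{-b}.
\]

(b) For user $u$, guess $v$ with probability proportional to $L(X_u,Y_v^\sigma)$. Given the true pair of rows, each of the other $n-1$ weights has mean $1$. Jensen's inequality gives the bound.
\end{proof}

We now evaluate $\Gamma$. The natural parameter is $mqs^2$, the expected number of common edges from a majority user to the minority. We say that a community is \emph{anonymous} if every estimator identifies only a vanishing fraction of it, in probability. Let
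\[
J(p)=\log\tfrac1p-1+p,\qquad\varphi(\theta)=q^{-\theta}-1-\theta(1-q).
\]

\begin{corollary}[Dense graphs]\label{dense}
Fix $\gamma\in(0,1)$, $q$, $p_1$ and $t>0$. Let $m=n^{\gamma+o(1)}$, $mqs^2=(t+o(1))\log n$ and $np_2s^2\to0$. Define
\[
t_*=\max_{0<\theta\le1}\frac{\theta-1+\gamma}{\varphi(\theta)},\quad
t_1=\frac{2\gamma q}{p_1J(p_1)},\quad t_2=\frac1{J(q)},
\]
with $t_1=\infty$ if $p_1=0$. Then $t_*<t_2$, and:
\begin{enumerate}[(a)]
\item if $t<\min(t_*,t_1)$, both communities are anonymous;
\item if $t_*<t<t_2$, then $\hat\sigma=\sigma$ with probability tending to $1$, and the majority is anonymous;
\item if $t>t_2$, then $\hat\sigma=\sigma$ with probability tending to $1$, and all but $o(n)$ majority users can be identified.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $s\to0$. For each fixed real $\theta$, expanding \eqref{ell} gives
\[
\ex_PL^\theta=\big(1+qs^2\varphi(\theta)+O(s^3)\big)^m=n^{t\varphi(\theta)+o(1)}.
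\]
We claim that
\[
\Gamma=n^{\psi+o(1)},\qquad\psi=\min_{0\le\theta\le1}\{1-\theta+t\varphi(\theta)\}.
\]
The upper bound follows from $\min(L,n)\le n^{1-\theta}L^\theta$.

For the lower bound, tilt $P$ by $L^\theta$, where $\theta$ is the minimizer. By Chernoff's bound, $\log L/\log n\to t\varphi'(\theta)$ in probability under the tilted law. This limit equals $1$ if $0<\theta<1$, is at least $1$ if $\theta=0$, and is at most $1$ if $\theta=1$. In each case $\min(L,n)\ge n^{1-\theta-o(1)}L^\theta$ with tilted probability $1-o(1)$, which proves the claim.

The function $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi'(0)=J(q)>0$. So $\psi-\gamma$ has the sign of $t-t_*$, and $\psi<1$ exactly when $t<t_2$. The bound $\varphi(\theta)\ge\theta J(q)$ gives $t_*<t_2$.

If $t<t_*$, then $\Gamma=o(m)$ and $s^2\Gamma\to0$. Also $I(p_1)=(1+o(1))s^2p_1J(p_1)$ for $p_1>0$, so $t<t_1$ gives condition (ii) of Theorem~\ref{conv}. If $t>t_2$, then $L/n\to\infty$ in probability under $P$. The three statements now follow from Theorems~\ref{ach}--\ref{major}.
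\end{proof}

\begin{remark}
For $t>t_1$, the minority's own edges identify almost all of it, by~\cite[Theorem~2]{wxy}. So $\min(t_*,t_1)$ is the sharp threshold for the anonymity of the minority, and combining the two kinds of edges does not lower it. For $q=p_1=\gamma=1/2$, we have $t_*=1$, while $t_1=t_2\approx5.18$.
\end{remark}

\begin{remark}
If $\gamma\le(1-q)^2/(\log\frac1q-q(1-q))$, the maximum defining $t_*$ is attained at $\theta=1$. The threshold $t=t_*$ then reads
\[
ms^2(1-q)^2=\log m ,
\]
which does not involve $n$. For larger $\gamma$ the maximum is interior, and the leakage comes from rare users with $L_u=n^{1+o(1)}$. The detection boundary for sparse mixtures has two branches for a similar reason~\cite{dj}.
\end{remark}

\begin{corollary}[Sparse graphs]\label{sparse}
Fix $\gamma\in(0,1)$ and $\alpha,\beta>0$. Let $p_1=p_2=0$, $m=n^{\gamma+o(1)}$, $q=n^{-\alpha+o(1)}$ and $mqs^2=n^{-\beta+o(1)}$. Define
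\[
\beta_*=\max_{j\in\{1,2,\dots\}}\frac{\min(\alpha j,1)-\gamma}{j}>0 .
\]
The majority is anonymous. If $\beta<\beta_*$, then $\hat\sigma=\sigma$ with probability tending to $1$. If $\beta>\beta_*$, the minority is anonymous as well.
\end{corollary}

\begin{proof}
Under $P$, write $L=q^{-N}R$, where $N\sim\mathrm{Bin}(m,qs^2)$ counts common edges. By \eqref{ell}, $R\le e^{2mqs^2}=1+o(1)$. Moreover,
\[
\ex[1/R\mid N]=\Big(\frac{1-q^2s^2}{1-qs^2}\Big)^{m-N}=1+o(1).
\]
So $\Gamma$ is within a constant factor of $\ex\min(q^{-N},n)$. This equals $n^{\psi+o(1)}$ with
\[
\psi=\max_{j\ge0}\{\min(\alpha j,1)-\beta j\}<1 .
\]
The sign of $\psi-\gamma$ is that of $\beta_*-\beta$, and Theorems~\ref{ach}--\ref{major} apply.
\end{proof}

\begin{remark}
In Corollary~\ref{sparse}, a typical majority user has no common edge at all. The minority is thus exposed at a value of $s^2$ that is smaller, by a power of $n$, than any value at which a positive fraction of the majority can be identified.
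\end{remark}

\section{Conclusion}

We have determined when a small community can be de-anonymized through its edges to a large one. Its threshold is found by comparing the leakage $\Gamma$ with its own size, and the threshold of the large community by comparing the same leakage with $n$. A guarantee that almost all users of a released network remain anonymous can therefore hold while an entire community is identified.

Two questions remain open. Our attack searches over $m!$ permutations, and we do not know whether an efficient one reaches the same threshold. Also, Theorem~\ref{conv} requires the majority's internal edges to be weak in the sense of condition (i). Beyond that condition these edges may expose the minority earlier, and Theorem~\ref{ach} gives only a sufficient condition.

\end{document}
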